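# Sufficient And Necessary Conditions For Stochastic Approximation Without Gradient To Avoid Unstable Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which step sizes stop a stochastic approximation algorithm with nondegenerate noise from converging to an unstable zero, when the vector field need not be a gradient and the instability need not be linear? We answer this for schedules whose noise level changes by a bounded factor when time doubles. For *tame* zeros (isolated zeros near which orbits obey slightly more than a uniform length bound) we give a sufficient and necessary condition in dimension at least three. Steps $(\log t)^{-q}$ satisfy it exactly when $q\le2$. When it fails, the algorithm converges with positive probability to a source of a polynomial field on $\mathbb R^3$. For general $C^\infty$ fields in a large fixed dimension, the diffusion form of the algorithm has no good schedule of this kind. If it can converge to any zero, then it converges with positive probability to an unstable, dynamically isolated zero of some such field.

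## 1 Introduction

Stochastic approximation looks for a solution of $R(x)=0$ by running

$$dy_t=\eta(t)\big(R(y_t)dt+\beta(t)dB_t\big),\tag{1}$$

where $R$ is a locally Lipschitz vector field on $\mathbb R^N$ and $\eta,\beta$ are positive and continuous. Feng and Liu [8] use the time $s=\int_0^t\eta$, in which (1) becomes

$$dX_s=R(X_s)ds+\sigma(s)dB_s,\qquad \sigma=\beta\sqrt\eta .\tag{2}$$

They single out $\int_0^\infty\eta=\infty$ and $\sigma\to0$ as the conditions for approaching the zero set of $R$. Their stated aim is convergence to local minima, or to good solutions when there is no gradient. But the zero set also contains unstable points. *What is the sufficient and necessary condition on $(\eta,\beta)$ for the algorithm never to converge to an unstable zero?*

If $DR$ has an eigenvalue with positive real part, the usual step sizes suffice. This is due to Pemantle [11] and Brandière and Duflo [4]; see [2, 13, 14] for extensions. For degenerate zeros in one dimension there are thresholds among power-law steps [10, 12]. Noise that vanishes at a zero can make it attracting [5]. We know of no earlier sharp condition for nonlinear instability in several dimensions without a gradient.

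We give two answers. In Section 2 we show that, for tame zeros and $\beta=1$, the threshold is $\eta=(\log t)^{-2}$. Moreover, a single field of degree seven has a source that traps every schedule $t^{-\gamma}$, $0<\gamma<1$. These results also hold for the Robbins–Monro recursion with bounded noise. In Section 3 we show that, for general smooth fields in high dimension, guaranteed avoidance and convergence exclude each other.

Two known phenomena lie behind the polynomial example: stabilization at infinity by additive noise [1, 15], and the destruction of bifurcation delay by noise [3]. Section 3 combines Whitney's nested labyrinth [16] with self-simulation, an idea from cellular automata and tilings [6, 9]. The related gap between chain recurrence and recurrence with small action is discussed in [7].

Throughout we assume

$$\int_0^\infty\eta=\infty,\qquad \sigma(s)\to0,\qquad C^{-1}\le\frac{\sigma(s')}{\sigma(s)}\le C\quad(1\le s\le s'\le2s).\tag{3}$$

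This covers $\beta=1$ with $\eta\sim t^{-\gamma}$, $0<\gamma<1$, or $\eta\sim(\log t)^{-q}$, $q>0$. We call $[2^j,2^{j+1}]$ *block $j$* and put $\sigma_j=\sigma(2^j)$. Then $\log(1/\sigma_j)=O(j)$. Let $e_n=\sup_{n\le s\le n+1}|\int_n^s\sigma\,dB|$. The Borel–Cantelli lemmas and (3) give

$$P(e_n\to0)=1\ \text{ if }\ \sigma^2(s)\log s\to0,\qquad P(e_n\to0)=0\ \text{ otherwise}.\tag{4}$$

Orbits are those of $\dot x=R(x)$. A zero is *unstable* if it is not Lyapunov stable. It is a *source* if it is asymptotically stable for $-R$. The algorithm *avoids* a zero $x^*$ if $P(X_s\to x^*)=0$ from every starting point. Convergence includes nonexplosion.

An isolated zero has *exponent* $\alpha\in(0,1]$ if

$$\int_{t_0}^{t_1}|R(x(t))|^\alpha dt\le C\tag{5}$$

for all orbit segments in some neighbourhood. For $\alpha=1$ this says that their lengths are bounded. The zero is *tame* if it has an exponent $\alpha<1$.

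Hyperbolic zeros are tame. So are the isolated zeros of $R=-A\nabla H$, where $H$ is analytic and $A(x)$ is bounded with uniformly positive symmetric part. Indeed, with $H=0$ at the zero, Łojasiewicz's inequality $|\nabla H|\ge c|H|^\vartheta$, $\vartheta<1$, bounds (5) by $C\int|H|^{-\vartheta(2-\alpha)}|dH|$.

## 2 Convergence To Stable Zeros

### 2.1 With Continuous Time

**Theorem 1** *Assume (3) and $N\ge3$. The algorithm avoids every unstable tame zero of every locally Lipschitz field on $\mathbb R^N$ if and only if*

$$\limsup_{s\to\infty}\sigma(s)(\log s)^p=\infty\quad\text{for every }p>1.\tag{6}$$

For $\beta=1$ and $\eta\sim(\log t)^{-q}$, condition (6) means $q\le2$. We first prove sufficiency, in any dimension and in a more precise form.

**Proposition 1** *Assume (3). An unstable zero with exponent $\alpha\in(0,1]$ is avoided if $\limsup\sigma^\alpha(s)\log s=\infty$.*

**Proof** Let the zero be $0$. Choose a closed ball $U$ about $0$, of radius $\delta$, which contains no other zero, on which (5) holds, and which is left by orbits starting arbitrarily near $0$. We may assume that $R$ is bounded and Lipschitz.

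Fix a large $j$ and $|x|\le\delta/2$. We construct a path $\phi$ from $x$ to $\partial U$, of duration $\tau$, with

$$|\dot\phi-R(\phi)|\le C\sigma_j,\qquad \tau\le C\sigma_j^{-\alpha}.\tag{7}$$

Follow the orbit of $x$ at speed $|R|+\sigma_j$. Inside $U$ this takes time

$$\int\frac{|R|}{|R|+\sigma_j}dt\le\sigma_j^{-\alpha}\int|R|^\alpha dt .$$

If the orbit stays in $U$, it has finite length and so ends at $0$. In that case move linearly, in unit time, to a point within $\sigma_j$ of $0$ whose orbit leaves $U$. Follow that orbit in the same way. This gives (7).

Cut $[0,\tau]$ into $\lceil\tau\rceil$ equal pieces. Their length $h\le1$ is bounded below. Suppose that $|X-\phi|\le\sigma_j$ at the start of a piece lying in block $j$. Measuring time from that start, put

$$Z_t=\sigma_j^{-1}\big[X_t-\phi(t)-(1-t/h)(X_0-\phi(0))\big].$$

Then $Z_0=0$, and the drift of $Z$ is bounded while $|Z|\le2$. Its diffusion matrix lies between $cI$ and $CI$. Put $d=(1-|Z|^2)_+$. By Itô's formula the drift of $d^4$ is at least

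$$cd^2|Z|^2-Cd^3\ge-C'd^4 .$$

Hence $Ed_h^4\ge e^{-C'}$, so $|X_h-\phi(h)|\le\sigma_j$ with probability at least $e^{-C'}$.

Thus from any point of $\{|x|\le\delta/2\}$ the process leaves this ball within time $C\sigma_j^{-\alpha}$ with probability at least $\exp(-C\sigma_j^{-\alpha})$. Along a subsequence, $\sigma_j^{-\alpha}=o(j)$. Block $j$ then allows $2^{j-o(j)}$ attempts, each succeeding with probability at least $e^{-o(j)}$. The probability of staying in the ball throughout the block therefore tends to zero along the subsequence. ∎

Necessity comes from the following example.

**Example 1** Let $m\ge2$ be even and $M=1000m$. On $\mathbb R^3$ put $r=|x|$ and

$$Q=4x_1^2-3r^2,\qquad G=16Q(x_1^4-r^2x_3^2)-r^6,$$

$$R_m(x)=Qx_3\big((0,0,r^2)-x_3x\big)+r^{m-2}\big(Mr^6(-x_2,x_1,0)+Gx\big).$$

This is a polynomial field of degree $m+5$.

**Proposition 2** *The only zero of $R_m$ is $0$, and it is a tame source. If (3) holds and $\sigma(s)=O((\log s)^{-p})$ for some $p>1+3/m$, then $P(X_s\to0)>0$ from every starting point.*

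**Proof** Write $\omega=x/r$ and $z=\omega_3$, and let $\varphi$ be the longitude. Put

$$q=4\omega_1^2-3,\qquad g=16q(\omega_1^4-z^2)-1 .$$

The flow is

$$\dot z=r^4qz(1-z^2),\qquad\dot\varphi=Mr^{m+4},\qquad\frac d{dt}\log r=r^{m+4}g.\tag{8}$$

At the poles $g=47$. Hence $|R_m|\ge cr^{m+5}$, and orbits on the $x_3$-axis move outwards.

*The zero is a tame source.* Consider an orbit off the axis, within a small ball $r\le\delta$, and parametrize it by $\varphi$. In the caps $z^2\ge1/2$ we have $q\le-1$ and $g\ge3$. An orbit that has left the caps cannot return to them.

Suppose that it is outside the caps at $\varphi_0$. The function $u=\log(|z|/\sqrt{1-z^2})$ satisfies $u(\varphi_0)\le0$ and

$$\frac{du}{d\varphi}\le\frac{4\cos^2\varphi-3}{Mr^m}.$$

Over a half turn, the positive part of the numerator has integral less than $0.7$, and the negative part more than $3.8$. Since $|g|\le49$, the quantity $r^m$ changes by a factor less than $1.2$ over a half turn. It follows that $u\le-\delta^{-m}/M$ for all $\varphi\ge\varphi_0+\pi$. So $z$ is as small as we wish from then on. (If $z=0$, it stays zero.)

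On the equator the mean of $g$ is $16(\frac54-\frac98)-1=1$. Therefore, for small $\delta$, every orbit segment in the ball satisfies

$$M\log\frac{r(\varphi_2)}{r(\varphi_1)}\ge\frac{\varphi_2-\varphi_1}2-C\qquad(\varphi_1\le\varphi_2).\tag{9}$$

So $0$ is a source.

Where $q=0$ we have $dq/d\varphi=-4(1-z^2)\sin2\varphi$. Thus $q$ changes sign at most once between consecutive multiples of $\pi/2$, and the latitude has at most two monotone pieces there. A quarter turn therefore has length $O(r)$. It contributes $O(r^{1-(1-\alpha)(m+5)})$ to (5). By (9) these contributions have a bounded sum when $(1-\alpha)(m+5)<1$. The same bound is immediate on the axis.

*The source traps the algorithm.* Choose $1/m<\kappa<p/(m+3)$. On block $j$ put $\lambda=j^{-\kappa}$ and $\epsilon=\sigma_j^2\lambda^{-6}$. As $j\to\infty$,

$$\epsilon=o(\lambda^{2m}),\qquad\log(1/\epsilon)=O(j),\qquad j=o(\lambda^{-m}).\tag{10}$$

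The generator has the form $\mathcal L=R_m\cdot\nabla+\frac12\sigma_j^2\operatorname{tr}(\Gamma D^2)$ with $cI\le\Gamma\le CI$. We work on the shell $\lambda\le r\le e^6\lambda$.

Let $v$ be $z^2$ or $1-z^2$. Where $v=0$, its Hessian is nonzero and positive semidefinite. Hence $\operatorname{tr}(\Gamma D^2v)\ge(c-Cv)/r^2$. Also $|\nabla v|^2\le Cv/r^2$. For $\ell(v)=\log\frac2{v+A\epsilon}\ge0$, the second-order part of $\mathcal L\ell$ is therefore at most

$$\lambda^4\epsilon\Big[-\frac c{v+A\epsilon}+\frac{Cv}{(v+A\epsilon)^2}\Big].$$

By (8), the first-order part is at most $-c\lambda^4v/(v+A\epsilon)$ if $v=z^2$ and $q\ge1/64$. It is at most $-c\lambda^4z^2v/(v+A\epsilon)$ if $v=1-z^2$ and $q\le-1/64$. Fix $A$ large. In these two regions we get, respectively,

$$\mathcal L\ell(z^2)\le-c_1\lambda^4,\qquad\mathcal L\ell(1-z^2)\le-c_1\lambda^4z^2+O(\lambda^4\epsilon).$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1/64$ and to $1$ above $1/32$. Define

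$$V=\chi(q)\ell(z^2)+\chi(-q)\ell(1-z^2),\qquad\Theta=\chi(q)+\chi(-q)z^2 .$$

The first term of $R_m$ changes $q$ at the rate $-8r^4\omega_1^2z^2q$, so it does not increase $\chi(\pm q)$. The other terms in which a derivative falls on $\chi$ are $O(\lambda^{m+4}\log(1/\epsilon)+\lambda^4\sqrt\epsilon)$. Thus

$$\mathcal LV\le\lambda^4(-c_1\Theta+o(1)).$$

The definition of $g$ gives $g\le-\frac12+48\Theta$. Put $\psi=\log(r/\lambda)+K\lambda^mV$ with $K$ large. By (10),

$$\psi=\log(r/\lambda)+o(1),\qquad\mathcal L\psi\le-\tfrac14\lambda^{m+4},\qquad\sigma_j^2|\nabla\psi|^2\le C\lambda^{2m+4}.$$

For $\Lambda=c_2\lambda^{-m}$ with $c_2$ small, it follows that $\mathcal Le^{\Lambda\psi}\le-c_3\lambda^4e^{\Lambda\psi}$.

Let $\Phi$ be $e^{\Lambda\psi}$ times a cutoff that rises from $0$ at $r=\lambda$ to $1$ at $r=e\lambda$. Since $j=o(\Lambda)$,

$$\mathcal L\Phi\le-c_3\lambda^4\Phi+e^{1.2\Lambda}\qquad(r\le e^6\lambda).\tag{11}$$

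Suppose that $r\le e^3\lambda$ at the start of the block. By (11) and optional stopping, $r$ reaches $e^5\lambda$ during the block with probability at most

$$e^{-5\Lambda}\big(e^{3.1\Lambda}+2^je^{1.2\Lambda}\big).$$

The probability that it does not, but ends the block above $e^2\lambda$, is at most

$$e^{-2\Lambda}\big(e^{3.1\Lambda-c_3\lambda^42^j}+2^je^{1.2\Lambda}\big).$$

For large $j$ the two bounds add up to less than $e^{-\Lambda/2}$, which is summable in $j$. Also $e^2j^{-\kappa}\le e^3(j+1)^{-\kappa}$, so the estimate can be iterated. If $r\le e^3\lambda$ at the start of a late block, then $X_s\to0$ with probability at least $1/2$. That ball is reached at that time with positive probability. ∎

**Proof of Theorem 1** Sufficiency is Proposition 1 with $p=1/\alpha$. If (6) fails, Proposition 2 applies for large $m$. For $N>3$ add coordinates with drift $-x_i$. They preserve tameness and instability, and they tend to $0$ by (4). ∎

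The physical meaning of (6) is as follows. An escape route may run along a ridge, and staying on a ridge costs a constant factor of probability per unit time. At the same cost the noise supplies an extra speed $\sigma$. So a very slow route is travelled with probability about $e^{-c/\sigma}$, in contrast to the factor $e^{-c/\sigma^2}$ of an energy barrier.

**Corollary 1** *Suppose that $R$ has finitely many zeros, all tame, and that some continuous function decreases strictly along nonconstant orbits. Assume (3), (6) and $\sigma^2\log s\to0$. Then, almost surely on the event that it is bounded, the algorithm converges to a Lyapunov stable zero. This applies to $\beta=1$ and $\eta\sim(\log t)^{-q}$ with $1<q\le2$.*

**Proof** By (4), a bounded path is an asymptotic pseudotrajectory. Its limit set is internally chain transitive [2, Theorem 5.7]. With a strict Lyapunov function and finitely many zeros, such a set is a single zero [2, Proposition 6.4]. Proposition 1 excludes the unstable ones. ∎

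### 2.2 With Discrete Time

Consider the recursion

$$x_{n+1}=x_n+\gamma_n\big(R(x_n)+\xi_{n+1}\big),\qquad\sum\gamma_n=\infty,$$

where $(\xi_n)$ is a uniformly bounded martingale difference sequence with conditional covariance at least $cI$. Put $s_n=\sum_{k<n}\gamma_k$ and $\sigma=\sqrt{\gamma_n}$ on $[s_n,s_{n+1})$. Assume that $\sigma$ satisfies (3).

**Theorem 2** *If (6) holds, the recursion avoids every unstable tame zero. If (6) fails, there are $m$, $n_0$ and $\delta>0$ such that, for $R=R_m$,*

$$P(x_n\to0\mid\mathcal F_{n_0})\ge1/2\quad\text{on }\{|x_{n_0}|\le\delta\}.$$

**Proof** Round the endpoints of pieces and blocks to the grid $(s_n)$, and replace Itô's formula by Taylor's. Both proofs allowed any diffusion matrix between $cI$ and $CI$, so only the remainders need checking.

In Proposition 1, the increments of $Z$ are $O(\sqrt{\gamma_n})$ while $|Z|\le2$, and $d^4$ has bounded third derivatives. For $|Z|>2$ the required lower bound is trivial. The total remainder on a piece is $O(\sigma_j)$, so each piece succeeds with probability at least $e^{-C'}/2$.

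In Proposition 2, the derivatives of $\Lambda\psi$ of order $1\le k\le3$ are $O((\lambda^2/\sigma_j)^k)$. The steps are $O(\sigma_j^2)$, and $|R_m|=O(\lambda^5)$. The remainder per unit time is thus

$$O(\lambda^{14}+\sigma_j\lambda^6)\,e^{\Lambda\psi}=o(\lambda^4)\,e^{\Lambda\psi}.$$

So (11) holds for the recursion with a smaller $c_3$. ∎

## 3 Convergence To Unstable Zeros

We now drop tameness. Call a zero *expelling* if it has a neighbourhood that contains no other complete orbit and is left by the orbit of Lebesgue almost every point. An expelling zero is unstable.

### 3.1 Without Noise

We first build a smooth timer. An arbitrarily small change of a parameter lets it finish, but small errors do not.

**Lemma 1** *For some $n$ there are vector fields $Y_a$ on $\mathbb R^n$, jointly $C^\infty$ in the point and in $a\in[0,1]$, that vanish outside the unit ball. There are also an open set $\mathcal C\ni0$ in that ball, a smooth $h:\mathbb R^n\to[0,1]$ vanishing on $\mathcal C$, and $c_0>0$, with the following properties.*

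*(T1) For $a=2^{-k}$ there are a neighbourhood $O_k$ of $0$ and a time $L_k$ such that every orbit of $Y_a$ starting in $O_k$ has $h=1$ at all times after $L_k$.*

*(T2) Suppose that a path starts within $c_0$ of $0$, leaves $\mathcal C$, and follows the flow of $Y_0$ except for jumps $\xi_i$, at most $M$ per unit time. Then $\sum|\xi_i|^8\ge c(M)>0$.*

**Proof** We construct twenty diffeomorphisms $g_1,\dots,g_{20}$, applied cyclically. Their orbits pass through many cells, and in each cell they run a small copy of the same cycle.

*Step 1: the cells.* Let $E=\mathbb R^d\times\mathbb C$, with closed unit ball $D$. The state is $(x,y,z)\in E^3$, with $x=(p,v)$. Let $\lambda$ be small. Implied constants may depend on $d$, but exponents of $\lambda$ do not.

Let $\mathbf e$ be the first basis vector of $\mathbb R^d$. Take a smooth curve that runs straight from $-6\mathbf e$ to $-\mathbf e/40$ (the *entrance*), winds inside $|p|\le1/40$, and runs straight from $\mathbf e/40$ to $6\mathbf e$ (the *exit*). Let it scan a cube row by row, using finitely many shapes of turn scaled by $\lambda$. We can arrange that it has a tubular neighbourhood of radius $1000\lambda$ and contains

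$$\nu\ge c\lambda^{-d}$$

disjoint straight pieces of length $2000\lambda$ and direction $\mathbf e$. Their midpoints $b_1,\dots,b_\nu$ are the *stations*. Near the curve let $w$ be the normal displacement of $p$, and $\tau$ the arclength coordinate, with $\tau=p\cdot\mathbf e$ on the entrance.

Let $\varrho$ rotate $v$ by $2\pi/20$. For $i$ modulo $20$ put $v_i=e^{2\pi\mathrm i\,i/20}/40$ and $c_{ij}=(b_j,v_i)$, and define

$$H_{ij}(x,y,z)=(c_{ij}+\lambda\varrho^ix,\ \lambda y,\ \lambda z).$$

The *cell* $\{x\in c_{ij}+6\lambda D\}$ has *label* $i$. Define the start set and the core by

$$\mathcal S=\{|x+(\mathbf e,0)|,|y|,|z|\le3\lambda\},\qquad\mathcal K=\{|x|,|y|,|z|<2\}.$$

Each $g_i$ will involve only $(x,y)$ or only $(x,z)$, and will be the identity outside $6D\times6D$ in those variables.

*Step 2: the last four maps.* We describe $g_{17},g_{18},g_{19}$ on the tube

$$|p\cdot\mathbf e|\le5,\qquad|w|,|y|,|z|\le20\lambda,\qquad|v|\le1/2 .$$

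Outside it, vector fields are multiplied by cutoffs, and radial maps are averaged with the identity using weights that depend on the other variables involved.

The map $g_{17}$ is the time-$a$ map of the field $\dot v=36\lambda v_i/|v_i|$ times a cutoff. The cutoff is $1$ for $-0.4\le\tau\le-0.3$ and $|v-v_i|\le100\lambda$. It is supported in $-0.41<\tau<-0.29$, $|v-v_i|<200\lambda$.

The map $g_{18}$ performs three operations in order.

(a) *Sorting.* Fix a $\varrho$-invariant Morse function of $v$ whose descending gradient flow enters the disc $|v|\le1/20$ and has the $v_i$ as its only sinks there. Apply the time-one map of this flow for $-0.8\le\tau\le-0.5$, cut off within $0.01$ of this interval.

(b) *Squeezing.* Apply a radial diffeomorphism to each of $w$, $v-v_i$ and $y$. It does not increase norms, maps the ball of radius $20\lambda$ into that of radius $10\lambda$, and is the identity beyond $30\lambda$. If $\tau$ is within $3\lambda$ of a station, it is the identity up to radius $8\lambda$. If $\tau$ is at least $4\lambda$ from all stations, it maps the ball of radius $20\lambda$ into that of radius $\lambda^4$.

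(c) *Transport.* Flow $p$ for unit time with velocity $\lambda f$ times the unit tangent of the curve. Here $f=1$, with two exceptions.

- Near $-0.7\le\tau\le-0.6$ there is a *barrier*: $f=1-2f_1(\tau)(1-f_2(v))$. The cutoff $f_1$ is $1$ on that interval and $0$ at distance $0.01$ from it. The cutoff $f_2$ is $1$ within $5\lambda$ of the $v_i$ and $0$ beyond $10\lambda$.
- Near a station, $f=1-f_3(\tau)f_4(v)$. The cutoff $f_3$ is $1$ within $3\lambda$ of the station and $0$ beyond $4\lambda$. The cutoff $f_4$ is $1$ within $20\lambda$ of the $v_i$ and $0$ beyond $30\lambda$.

The map $g_{19}$ squeezes $z$ as in (b). The map $g_{20}$ rotates $v$ by an angle depending on $(|x|,|y|)$, and equals $\varrho$ when both are at most $5$.

*Step 3: self-simulation.* The maps $g_1,\dots,g_{16}$ are, in order,

$$Z_1,K_1,S_1,K_1^{-1},Z_1^{-1};\quad Z_2,K_2,S_2,K_2^{-1},Z_2^{-1};\quad Z_3,K_3,S_3,S_3,K_3^{-1},Z_3^{-1}.$$

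The positions of the $S_l$ form the sets $I_1=\{3\}$, $I_2=\{8\}$ and $I_3=\{13,14\}$.

We use translations and rotations cut off inside $D$. We also use the contractions

$$u\mapsto\big(t+(1-t)\chi(|u|)\big)u,\qquad\lambda\le t\le1,$$

where $\chi$ rises from $0$ at $0.9$ to $1$ at $1$. The inverse of the contraction with $t=\lambda$ is called the *zoom*. Letting the parameters of these maps depend on another variable, through cutoffs at scale $\lambda$, interpolates between them.

For $l=1,3$, let $\lambda r$ be the distance from $x$ to the nearest centre $c$ with label in $I_l$.

- $Z_l$ changes only $y$. It zooms $y$ if $r\le0.2$. It translates $y\in\frac12D$ by a fixed vector of length $0.1$ if $0.3\le r\le0.8$. It is the identity if $r\ge0.9$.
- $K_l$ first translates $z\in\frac12D$ by a multiple of $c$, which is $c$ for $r\le0.4$ and $0$ for $r\ge0.8$. Next, if $z$ is within $100\lambda$ of a centre $c_{ij}$ with $i\in I_l$, it translates $x$ by $-c_{ij}$, zooms it, and rotates it by $\varrho^{-i}$. This second part is the identity when $z$ is more than $200\lambda$ from those centres.

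For $l=2$, interchange $y$ and $z$.

All $g_i$ with $i\notin I_1\cup I_2\cup I_3$ are now defined. Their copies $H_{ij}g_iH_{ij}^{-1}$ are supported in disjoint cells. Let $S_3$ be the product of the copies with $i=17$. Let $S_1$ and $S_2$ be the products of the other copies that involve $(x,y)$ and $(x,z)$ respectively. We write $g_i^{(a)}$ to show the parameter. For $a=0$, all twenty maps have Lipschitz constant $O(\lambda^{-C})$.

Let $S$ be $S_1$ or $S_3^2$. It is supported in $|x|<0.1$, $|y|\le6\lambda$, and it is the identity on cells with label in $I_l$. We compute $Z_l^{-1}K_l^{-1}SK_lZ_l$ on $\{|y|,|z|\le50\lambda\}$.

- For $r\ge0.9$ it is $S$.
- For $0.8\le r\le0.9$ it is the identity, since $x$ is not moved.
- For $0.3\le r\le0.8$ it is the identity, since $y$ is moved off the support of $S$.
- For $0.2\le r\le0.3$ it is the identity, since $x$ is moved to norm $r>0.1$.
- For $r\le0.2$ it is $H_{ij}SH_{ij}^{-1}$. If $|y|\le0.9\lambda$, this holds because $K_lZ_l$ acts on $(x,y)$ as $H_{ij}^{-1}$. Otherwise both maps are the identity.

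The case $l=2$ is the same. Squaring $g_{17}$ or $S_3$ doubles $a$. Hence, on $\{|y|,|z|\le50\lambda\}$,

$$g_{16}\circ\dots\circ g_1=\begin{cases}H_{ij}\,g_i^{(2a)}H_{ij}^{-1}&\text{on cell }(i,j),\\ \text{identity}&\text{off the cells.}\end{cases}\tag{12}$$

Every $g_i$ maps $\mathcal K$ into $\{|x|,|y|,|z|<2.1\}$. The maps $g_{17},g_{18},g_{19}$ fix the image of this set under $H_{ij}$ pointwise. So $G_a=g_{20}\circ\dots\circ g_1$ satisfies

$$G_a\circ H_{ij}=H_{i+1,j}\circ g_i^{(2a)}\quad\text{on }\mathcal K.\tag{13}$$

*Step 4: the route is forced.* Let $0\le a\le1/2$. Iterate $G_a$ from $\mathcal S$, with errors at most $\lambda^{10}$ per iterate.

By (12) and squeezing, the orbit stays in the tube until the end of the exit. It moves forward to the barrier, where sorting keeps $|v|\le1/20$. It can pass the barrier only after $v$ has come within $10\lambda$ of some $v_i$. From then on $v$ stays near this point as it rotates. Indeed, $g_{17}$ displaces $v$ by at most $18\lambda$, which squeezing undoes. The coordinate $\tau$ changes by at most $14\lambda$ per iterate, and increases between stations.

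Suppose that the orbit approaches station $j$, and use the coordinates $H_{ij}^{-1}$. When $p\cdot\mathbf e$ first exceeds $-8$, all other coordinates are $O(\lambda^3)$. Until $p\cdot\mathbf e$ reaches $-0.9$, neither the outer maps nor their copies in the cell increase the norms of $w,v,y,z$ or decrease $p\cdot\mathbf e$.

The outer transport has full strength up to $-4$ and stops at $-3$. The copied transport has full strength from $-5$ on, and adds $\lambda$ once in twenty iterates. The passage therefore takes $O(1/\lambda)$ iterates, with total error $O(\lambda^8)$ in these coordinates. Consequently

$$\text{the orbit visits }H_{1j}(\mathcal S)\text{ before it passes station }j.\tag{14}$$

*Step 5: counting.* Let $a=0$. A *crossing* is a finite sequence that starts in $\mathcal S$, is generated by $g_1,g_2,\dots$ with added errors $\xi_i$, and ends at its first exit from $\mathcal K$. Choose $\delta>0$ so that errors at most $\delta$ give errors at most $\lambda^{10}$ for $G_0$.

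A crossing with all errors at most $\delta$ can leave $\mathcal K$ only along the exit, so it passes all $\nu$ stations. Sample it every twenty steps after each visit (14). By (13) this gives $\nu$ shorter crossings, coming from disjoint time intervals. Each of their errors is at most $L=O(\lambda^{-C_1})$ times the largest of the twenty corresponding errors.

The exponent $C_1$ does not depend on $d$. Choose $d>8C_1$, and then $\lambda$ so small that $\nu\ge L^8$. We claim that every crossing satisfies

$$\sum|\xi_i|^8\ge\delta^8.\tag{15}$$

This follows by induction on its length. Either some error exceeds $\delta$, or the sum is at least $\nu L^{-8}\delta^8$.

*Step 6: exact orbits.* We claim that, for $a=2^{-k}$, almost every point of $\mathcal S$ leaves $\mathcal K$ along the exit. Almost every point passes the barrier, since sorting sends almost every $v$ to a sink and all the maps preserve null sets.

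Let $k=0$. The component of $v-v_i$ along $v_i$ stays at least $-\lambda^4$ until $g_{17}$ acts at full strength. After that it stays at least $35\lambda$. The orbit misses all cells and is transported to the exit.

Let $k\ge1$. By (13), (14) and the claim for $k-1$, almost every orbit leaves the core of each cell along its exit. The copied transport carries it on to $p\cdot\mathbf e=4$ in the cell coordinates, where the outer transport has full strength again. So it passes every station, and the claim follows.

Fix an interior point of $\mathcal S$ that works for all $k$.

*Step 7: the flow.* Join each $g_i$ to the identity by scaling the parameters in its definition. These isotopies map $\mathcal K$ into $\{|x|,|y|,|z|<2.1\}$, and do not decrease $p\cdot\mathbf e$ where $p\cdot\mathbf e\ge1$. Run them in turn, each in unit time and stationary near its endpoints. Realize the time modulo $20$ as the phase of an attracting limit cycle in $\mathbb R^2$. Cut off the resulting field outside a large ball.

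Let $h$ be $0$ for $p\cdot\mathbf e\le3$ and $1$ for $p\cdot\mathbf e\ge4$. Let $\mathcal C$ be an annulus about the cycle times $\{|x|,|y|,|z|<5/2\}$. Translate and rescale so that the chosen point, at phase $0$, is the origin and the field is supported in the unit ball.

Step 6 and continuity give (T1). In (T2) we may assume that all jumps are small. Sampling at successive integer phases then gives a crossing. Each of its errors is bounded by a constant times the sum of $O(M)$ jumps, so (15) gives (T2). ∎

### 3.2 With Noise

**Theorem 3** *There is a dimension $N$ with the following property. Under (3), the algorithm (2) avoids every expelling zero of every $C^\infty$ field on $\mathbb R^N$ if and only if*

$$\limsup_{s\to\infty}\sigma^2(s)\log s>0.\tag{16}$$

*When (16) holds, the algorithm avoids every zero of every field, including the stable ones.*

**Proof** Convergence to a zero forces $e_n\to0$. So sufficiency and the last statement follow from (4).

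Now assume $\sigma^2\log s\to0$, and let $N=2n+2$. Call block $j$ *loud* if $\sigma_j\ge2^{-j/6}$. If only finitely many blocks are loud, use Proposition 2 with additional contracting coordinates. We may therefore assume that infinitely many blocks are loud.

*The field.* Write $x=(u,x')\in\mathbb C\times\mathbb R^{2n}$ and put

$$\rho=\log|x|,\qquad\theta=\frac{\arg u}{2\pi},\qquad\zeta=(\zeta_1,\zeta_2)=\frac{x'}{|u|}.$$

Take three disjoint arcs $A_1,A_2,A_3$ of $\mathbb R/\mathbb Z$, in cyclic order. They serve to reset, run and read two timers. Choose smooth nonnegative functions as follows.

- $\omega(\theta)\le1$ vanishes at exactly one interior point of each of $A_1$ and $A_2$. It equals $1$ outside small neighbourhoods of these points.
- $b(\theta)$ is supported in $A_1$ and is positive at the zero of $\omega$. Its integral over a final subarc on which $\omega=1$ exceeds $\log(6/c_0)$.
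- $\mu(\theta)$ is supported in $A_2$ and equals $1$ near the zero of $\omega$.
- $\kappa(\theta)$ is supported in $A_3$ and has integral $10$.
- $W(\rho)\le1$ has period $1$ and is positive exactly on $(0,1/10)+\mathbb Z$.
- $\chi$ is $0$ on $[0,2]$ and $1$ on $[5/2,\infty)$.

For $|\zeta|\le3$ set

$$\begin{aligned}\dot\theta&=\omega(\theta)+a_0(\rho),\\ \dot\zeta_i&=\mu(\theta)Y_{a_i(\rho)}(\zeta_i)-\big(b(\theta)+\chi(|\zeta|)\big)\zeta_i\qquad(i=1,2),\\ \dot\rho&=-W(\rho)+\kappa(\theta)\big[1-2(1-h(\zeta_1))(1-h(\zeta_2))\big].\end{aligned}\tag{17}$$

For $|\zeta|\ge4$ set $\dot\theta=1$, $\dot\zeta=-\zeta$, $\dot\rho=-1$. This extends smoothly to $u=0$. Interpolate convexly in between, and multiply the whole field by $e^{-1/|x|}$. If the functions $a_0,a_1,a_2:\mathbb R\to[0,1]$ have bounded derivatives of all orders, the result is a $C^\infty$ field $R$ of at most linear growth. Let $R^0$ be the field with $a_0=a_1=a_2=0$.

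*The field $R^0$ traps the algorithm.* Call a time interval *short* if it meets each loud block $j$ in length less than $\sigma_j^{-5}$. A late short interval meets at most two loud blocks. We need two almost sure facts.

(i) The sum of $e_n^8$ over a short interval tends to $0$, uniformly, as its starting time tends to infinity.

Indeed, $\sum Ee_n^8$ is finite over the blocks that are not loud. In a loud block, for a small $c$,

$$E\exp\big(c\min(e_n,1)^8/\sigma_j^2\big)\le1+C\sigma_j^6 .$$

By independence, a sum of at most $\sigma_j^{-5}+2$ consecutive terms $\min(e_n,1)^8$ exceeds $\varepsilon$ with probability at most $Ce^{-c\varepsilon/\sigma_j^2}$. This remains summable after multiplication by $2^j$, because $j\sigma_j^2\to0$.

(ii) Eventually, every time interval spent in $\{|x|\le1,\ |\zeta|\le3\}$ during which the lifted angle $\theta$ never rises by $2$ is short.

Indeed, $\arg u$ is harmonic, so $\theta$ is an increasing process plus a local martingale. The quadratic variation of the martingale grows at rate at least $c\sigma_j^2$. It has no rise of $2$ in time $\sigma_j^{-5}/2$ with probability at most $Ce^{-c\sigma_j^{-3}}$. Sum this over integer starting times.

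Fix $J$, and consider a late stay of the process in $\{-J\le\rho\le0\}$. It is within $O(e_n)$ of an orbit broken by jumps $O(e_n)$ at integer times, and $e_n\to0$. In particular it cannot cross, against the flow, a slab in which a coordinate has a derivative of strict sign.

While $|\zeta|\ge4$, the variable $\rho$ decreases at a fixed rate. The zone $5/2\le|\zeta|\le5$ is crossed only inwards, with a bounded change of $\rho$.

Once $|\zeta|\le3$, each passage through $A_1$ ends with $|\zeta|<c_0$. By (ii), the time from then until the end of $A_3$ is a short interval. During it each $\zeta_i$ follows a time change of the flow of $Y_0$, with jumps $O(e_n)$. The number of jumps per unit of timer time is bounded, since $\theta$ can linger only where $\mu=1$. By (i) and (T2), both timers stay in $\mathcal C$.

Thus $\rho$ falls by at least $9$ in $A_3$. Outside $A_3$ it cannot rise by $2$, because of $W$. Every complete turn therefore lowers $\rho$ by at least $7$.

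It follows that $\rho$ rises during a late stay by at most a constant $C_0$ independent of $J$. The stay is also finite, since by (ii) the loud blocks would force infinitely many turns.

The probability estimates above are uniform in the past. So if $\rho<-C_0-2$ at a late time, then with probability at least $1/2$ it never reaches $0$. On that event $\limsup\rho\le-J+C_0$ almost surely, for every $J$. Hence $P(X_s\to0)>0$ for $R^0$.

*Small $a_i$ preserve the trap.* Choose times $t_j$ so that the event

$$\mathcal A=\{\rho(X_s)<-j\ \text{ for all }s\ge t_j\text{ and all }j\ge0\}$$

has positive probability for $R^0$. In the unit ball, $|R-R^0|\le C(a_0+a_1+a_2)$. Suppose that all $a_i\le\delta_j$ on $[-j-1,-j]$, where

$$\sum_j\delta_j^2\int_0^{t_{j+1}}\sigma^{-2}ds<\infty.\tag{18}$$

Then $\int_0^\infty|R-R^0|^2(X_s)\,\sigma^{-2}ds<\infty$ on $\mathcal A$. Apply Girsanov's theorem, stopped when this integral reaches a large constant. It shows that $\mathcal A$ also has positive probability for $R$.

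*The zero can be made expelling.* For $i=1,2$, let $a_i$ be a constant of the form $2^{-k}$ on each interval

$$[j+i/2-0.4,\ j+i/2+0.4],\qquad j\in\mathbb Z,$$

with the constants small enough for (18). Every interval of length $1/10$ lies in one of these intervals.

The times spent near the zeros of $\omega$ tend to infinity as $a_0\to0$. So we can choose $a_0>0$, subject to (18), with the following property for every $k$ used within distance $2$ of the current $\rho$. A passage through $A_1$ brings both $\zeta_i$ into $O_k$, and a passage through $A_2$ gives timer time at least $L_k$.

Every orbit with $u\ne0$ enters $|\zeta|\le3$. Between visits to $A_3$, the variable $\rho$ moves by at most $1/10$. So in each complete turn at least one timer runs with a constant parameter $2^{-k}$. By (T1) it finishes with $h=1$, and $\rho$ then gains at least $4$ in $A_3$.

All these orbits therefore tend to infinity. The nonzero orbits with $u=0$ tend to infinity in backward time. Thus $0$ is expelling, and it is not avoided. ∎

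## 4 Discussion

Without a gradient, the condition for converging only to stable solutions lies on a logarithmic scale. Take $\beta=1$ and $\eta\sim(\log t)^{-q}$. Convergence to a zero requires $q>1$, and avoidance of all unstable tame zeros in dimension at least three requires $q\le2$. For general smooth fields in high dimension this window closes. Nondegenerate noise, usually seen as the means of leaving an unstable point, is what holds the algorithm there in our examples.

Condition (3) excludes very fast schedules such as $\eta=1/t$. The dimension in Theorem 3 is large, and we have not tried to minimize it. The field in that theorem depends on the schedule and is flat at the zero. Whether one convergent schedule can avoid all expelling zeros of analytic fields, tame or not, remains open.
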